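# Small test sets and their applications for interpolation of sparse polynomials from approximate values

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider integer polynomials in $n$ variables, of degree at most $d$ in each, with at most $t$ terms and with coefficients bounded by a polynomial in $t$. Put $N=(d+1)^n$ and suppose that $t$ is at most polynomial in $\log N$. We show that $\Theta(t\log N/\log t)$ values in the unit polydisc, each with additive error $t^{-\Theta(1)}$, are necessary and sufficient for deterministic zero testing and for interpolation. In this range, this determines how far the number of evaluations used by Alon and Mansour can be reduced. The evaluation points have roots of unity as coordinates. Their existence is proved probabilistically, and no efficient reconstruction algorithm is claimed. The main tool is an inverse Littlewood–Offord theorem for sparse polynomials of arbitrary degree.

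## 1 Introduction

Fix $n$ and $d$, and let $N=(d+1)^n$. Denote by $\mathcal P(t,H)$ the set of polynomials in $x_1,\dots,x_n$, of degree at most $d$ in each variable, that have at most $t$ terms and integer coefficients of absolute value at most $H$. For a prime $p>d$ and $z\in Z_p^n$, write $\omega=\exp(2\pi i/p)$ and $\omega^z=(\omega^{z_1},\dots,\omega^{z_n})$. Logarithms are to base 2.

**Definition 1** A set $A\subset Z_p^n$ is a *$\delta$-test set* for $\mathcal P(t,H)$ if every nonzero $P\in\mathcal P(t,H)$ satisfies $|P(\omega^z)|>\delta$ for some $z\in A$.

**Theorem 1.1** *Fix $C\ge1$. Let $t\ge2$, $N\ge t^2$, $q=\min\{t,\log N/\log t\}$ and $1\le H\le q^C$, and let $p>\max\{d,2t\}$ be a prime. Then*
$$O_C\!\left(\frac{t\log N}{\log q}\right)$$
*independent uniform points of $Z_p^n$ form a $t^{-1/C}$-test set for $\mathcal P(t,H)$ with probability at least $9/10$.*

A *$\delta$-query* specifies a point $x\in\mathbb C^n$ with all $|x_j|\le1$, and receives an arbitrary number within distance $\delta$ of $P(x)$. We count only queries, and place no limit on the computation between them.

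**Theorem 1.2** *Fix $C\ge1$. Suppose that $2\le t\le(\log N)^C$, $N\ge4t^2$, $1\le H\le t^C$ and $t^{-C}\le2\delta\le t^{-1/C}$. The least number of $\delta$-queries with which a deterministic procedure can decide whether $P\in\mathcal P(t,H)$ is zero is*
$$\Theta_C\!\left(\frac{t\log N}{\log t}\right).$$
*The same holds for determining $P$. The lower bound allows adaptive queries. The upper bound is attained by nonadaptive queries at points $\omega^z$, for any prime $p>\max\{d,4t\}$.*

Alon and Mansour [AM95] obtain test sets from $\varepsilon$-discrepancy sets. If $L$ bounds the sum of the absolute values of the coefficients, their basic set has $(p-1)^2$ points, where $p>\max\{d,2nL^2\}$. A random discrepancy set would give $O(nL^4\log p)$ points. Later deterministic constructions for sparse Fourier recovery appear in [CI17, LN20]. With exact values $2t$ queries suffice [BT88], but these values are long. In Theorem 1.2 each answer needs only $O(\log t)$ bits, so the total length of the answers is within a constant factor of the length of a description of $P$.

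The best earlier bound known to us for test sets is $O(t\log^2t\log N)$. It follows from the restricted isometry theorem of Haviv and Regev [HR16], and it holds for constant $\delta$. For $\delta=t^{-1/C}$, a standard argument with algebraic conjugates gives $O(t\log N)$; see Claim 2.1. The difficulty is to get below $t\log N$. Restricted isometries cannot do this, since they need $\Omega(t\log(N/t))$ rows [FPRU10]. For $p=2$ it is impossible altogether, as we show in Subsection 3.1.

A saving of a logarithmic factor is familiar from the coin weighing problem of Erdős and Rényi [ER63]. For multilinear polynomials queried on the Boolean cube, such savings were obtained in degree two by Choi and Kim [CK10], and in any constant degree by Bshouty and Mazzawi [BM10]. Here the degree is unrestricted, and the terms of $P(\omega^z)$ can be highly dependent.

We handle the dependence by counting the polynomials that are small with unusually high probability (Theorem 2.7). This strategy comes from inverse Littlewood–Offord theory [TV09, FJLS21], which treats sums of independent terms. We also use Nazarov's form of Turán's lemma [Naz93], the repeated Cauchy–Schwarz argument of [Gow01, GT10], and a decomposition into dissociated sets as in [Bou90]. The main new steps are a lemma in linear algebra that makes the Cauchy–Schwarz argument applicable (Lemma 2.3), and the encoding in the proof of Theorem 2.7.

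## 2 Existence of a small test set

Write $\chi_e(z)=\omega^{\langle e,z\rangle}$. We identify $P$ with the function
$$f(z)=P(\omega^z)=\sum_{e\in S}c_e\chi_e(z),$$
where $S$ is its set of exponent vectors. These are distinct modulo $p$. The vector $z$ is always uniform, and we put
$$\rho(f)=\Pr[\,|f(z)|\le1\,].$$
Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

The first estimate applies to every polynomial. The use of conjugates for approximate zero testing is well known; see for example [CK00].

**Claim 2.1** *If $p>2t$, $0<\delta<1$ and $f\in\mathcal P(t,H)$ is nonzero, then*
$$\Pr[\,|f(z)|>\delta\,]\ge\frac{\log(1/\delta)}{2\log(tH/\delta)}.$$

**Proof:** Fix $e\in S$. With probability at least $1-t/p\ge1/2$, the residue $\langle e,z\rangle$ differs from $\langle e',z\rangle$ for all other $e'\in S$. For such a $z$, the number $f(z)$ is the value at $\omega$ of a nonzero integer polynomial of degree less than $p$ with fewer than $p$ terms. Hence $f(z)\ne0$.

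The product of its conjugates $f(yz)$, $y\in Z_p^*$, is therefore a nonzero integer. If a fraction $\kappa$ of them exceed $\delta$ in absolute value, then $(tH)^\kappa\delta^{1-\kappa}\ge1$. The claim follows by averaging, since $yz$ is uniform for each $y\neq 0$. $\square$

For functions with few terms we use the following theorem of Nazarov [Naz93]. There is an absolute constant $C_0$ such that, for $F(\xi)=\sum_{j=1}^k b_j\exp(2\pi ia_j\xi)$ with distinct integers $a_j$, and for every $Z\subset\mathbb R/\mathbb Z$ of positive measure $|Z|$,
$$\max_j|b_j|\le(C_0/|Z|)^{k-1}\sup_Z|F|. \tag{1}$$
We pass to a discrete version by counting arcs, as in [FY13].

**Claim 2.2** *Let $Q$ be a complex linear combination of at most $k$ distinct characters of $Z_p^n$, with some coefficient of absolute value at least $1$. For $1<w\le p$,*
$$\Pr[\,|Q(z)|\le1/w\,]=O(w^{-1/k}).$$

**Proof:** We may assume that $2\le k\le\log w$, as the other cases are trivial. Restrict $Q$ to $z+ju$, $j\in Z_p$, where $z$ and $u$ are independent and uniform. The term with the large coefficient has a frequency $\langle e,u\rangle$ different from all the others, except with probability at most $k/p=O(p^{-1/2})$. Fix $z,u$ for which it does.

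By Dirichlet's pigeonhole argument, multiplication by some nonzero residue turns all the frequencies into integers of absolute value at most $2p^{1-1/k}$. So the values of $Q$ on the line are, in some order, the numbers $F(j/p)$. Here $F$ is as in (1), with at most $k$ terms, $\max|b_j|\ge1$ and $\max|a_j|\le2p^{1-1/k}$.

By (1), the set $Z=\{\xi:|F(\xi)|\le1/w\}$ has measure $O(w^{-1/k})$. The trigonometric polynomial $|F|^2-w^{-2}$ has positive mean and at most $8p^{1-1/k}$ zeros, so $Z$ consists of at most that many arcs. The fraction of the points $j/p$ lying in $Z$ is thus at most $|Z|+8p^{-1/k}$. $\square$

Next, let $(\ell_e)_{e\in R}$ be vectors in a finite dimensional space $V$ over $Z_p$, and let $W$ be a subspace. A *point* of $V/W$ will mean a one dimensional subspace spanned by the image of some $\ell_e$. We then say that the index $e$ *lies on* that point.

**Lemma 2.3** *Let $K$ be a positive integer and $|R|\le t$. Suppose that the vectors $\ell_e$ with $e$ in some $B\subset R$ span a space of dimension at least $t/K$. Then there are a subspace $W$ and a set $T$ of at least $t/(80K^3)$ points of $V/W$ such that:*

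1. *At most $4K$ indices lie on each point of $T$, and at least one of them belongs to $B$.*
2. *The points outside $T$ can be split into $8K$ classes, possibly empty, so that $T$ is linearly independent modulo the span of each class.*

**Proof:** Put $\lambda=4K$ and let $\nu(W)$ be the number of points of $V/W$. Choose $W$ to minimize $\nu(W)+\lambda\dim W$. Comparison with $W=0$ gives $\dim W\le t/\lambda$. From now on we work in $V/W$.

By minimality, passing to the quotient by a further subspace $U$ lowers the number of points by at most $\lambda\dim U$. This has two consequences.

First, every $U$ contains at most $\lambda\dim U$ points. By the matroid partition theorem [Edm65], this condition implies that the points can be partitioned into $\lambda$ linearly independent sets $I_1,\dots,I_\lambda$.

Second, say that $U$ *spoils* a point if it contains the point or identifies it with another one in the quotient. Then $U$ spoils at most $2\lambda\dim U$ points.

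Call a point *eligible* if it satisfies condition 1. At least $t/K-\dim W\ge3t/(4K)$ points carry an index from $B$, and at most $t/(4K)$ points carry more than $4K$ indices. So at least $t/(2K)$ points are eligible.

We build a set $T$ of eligible points together with sets $F_j\subset I_j\setminus T$, starting with all of them empty. We maintain that $|F_j|\le|T|$ and that both
$$T\cup F_j\qquad\text{and}\qquad T\cup(I_j\setminus F_j) \tag{2}$$
are linearly independent sets of points, for every $j$.

Let $U$ be the span of $T\cup F_1\cup\dots\cup F_\lambda$, so that $\dim U\le(\lambda+1)|T|$. As long as $2\lambda(\lambda+1)|T|<t/(2K)$, there is an eligible point $x$ that $U$ does not spoil. We add $x$ to $T$, after treating each $j$ as follows.

- If the set $T\cup\{x\}\cup(I_j\setminus F_j)$ is independent, leave $F_j$ unchanged. The first set in (2) stays independent because $x$ is not in $U$.
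- Otherwise, expand $x$ in terms of $T\cup(I_j\setminus F_j)$. Some point $x_j$ outside $U$ occurs with a nonzero coefficient, and we add $x_j$ to $F_j$. The second set in (2) stays independent, since $x$ replaces $x_j$ in it. The first does too: $x$ is not spoiled, so $x$ and $x_j$ are independent modulo $U$.

When the process stops, $|T|\ge t/(4K\lambda(\lambda+1))\ge t/(80K^3)$. The required classes are the sets $F_j$ and $I_j\setminus(F_j\cup T)$. $\square$

**Claim 2.4** *Let $v_1,\dots,v_\tau\in V$ be linearly independent modulo each of the subspaces $U_1,\dots,U_s$, where $s\ge1$. Let $u$ be a uniform linear functional on $V$. Suppose that $|\Phi_j(u)|\le1$ and that $\Phi_j(u)$ depends only on the restriction of $u$ to $U_j$. If $r_1,\dots,r_\tau:Z_p\to[-2^{-s},2^{-s}]$ have mean zero, then*
$$\left|E_u\Big[\exp\Big(i\sum_{k=1}^{\tau}r_k(u(v_k))\Big)\prod_{j=1}^s\Phi_j(u)\Big]\right|\le\exp\Big(-\frac14\sum_{k=1}^{\tau}E[r_k^2]\Big).$$

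**Proof:** Replace $u$ by $u+u_1+\dots+u_s$, where the $u_j$ are independent and $u_j$ is uniform among the functionals vanishing on $U_j$. The factor $\Phi_j$ does not depend on $u_j$. Apply the Cauchy–Schwarz inequality once for each $j$, removing the factors $\Phi_j$ and replacing $u_j$ by independent copies $u_j^0,u_j^1$. This bounds the $2^s$th power of the left side by $E[\exp(i\sum_kY_k)]$, where
$$Y_k=\sum_{\sigma\in\{0,1\}^s}(-1)^{\sigma_1+\dots+\sigma_s}\;r_k\Big(u(v_k)+\sum_{j=1}^su_j^{\sigma_j}(v_k)\Big).$$

By the hypothesis on the $v_k$, all the residues $u(v_k),u_j^0(v_k),u_j^1(v_k)$ are independent and uniform. Hence the $Y_k$ are independent. The $2^s$ arguments of $r_k$ in $Y_k$ are pairwise independent, so $E[Y_k^2]=2^sE[r_k^2]$.

Also $|Y_k|\le1$, and exchanging $u_1^0$ with $u_1^1$ changes the sign of $Y_k$. Therefore
$$0\le E[\exp(iY_k)]=E[\cos Y_k]\le1-\tfrac14E[Y_k^2]\le\exp\big(-\tfrac14\,2^sE[r_k^2]\big).$$
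Multiply over $k$ and take the $2^s$th root. $\square$

In the next three statements, $w$ and $K$ are positive integers with
$$2^{8K}\le w,\qquad w^{12}\le t<p. \tag{3}$$
In particular $80K^3\le w$, and $p$ is odd. For $M\ge1$, call $\theta$ *admissible for $M$* if $\theta=jw^2/(M\sqrt t)$ for an integer $1\le j<w$.

**Claim 2.5** *For every function $f:Z_p^n\to\mathbb C$ and every $M\ge1$ there is an admissible $\theta$ with*
$$|E[\exp(i\theta\operatorname{Re}f)]|\ge\rho(f)/4-1/w.$$

**Proof:** Put $\theta_0=w^2/(M\sqrt t)$ and $X=\frac1w\sum_{j=0}^{w-1}\exp(ij\theta_0\operatorname{Re}f)$. Since $w\theta_0\le1$, we have $|X|\ge\cos1>1/2$ whenever $|f|\le1$. So $E[|X|^2]\ge\rho(f)/4$. On expanding the square, the diagonal terms contribute $1/w$. The others contribute at most the maximum of $|E[\exp(i\theta\operatorname{Re}f)]|$ over admissible $\theta$. $\square$

**Lemma 2.6** *Let $R\subset Z_p^n$ satisfy $|R|\le t$ and $R\cap(-R)=\emptyset$, and let $\theta$ be admissible for $M$. For $e\in R$, let $\ell_e\in V$ and let $c_e$ be a complex number with $|c_e|\le wM$. Suppose that the $\ell_e$ with $|c_e|\ge M$ span a space of dimension at least $t/K$. Then, for a uniform linear functional $u$ on $V$,*
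$$E_z\left|E_u\exp\Big(i\theta\operatorname{Re}\sum_{e\in R}c_e\chi_e(z)\,\omega^{u(\ell_e)}\Big)\right|=O(w^{-1/(4K)}).$$

**Proof:** Take $W$ and $T$ from Lemma 2.3, with $B=\{e:|c_e|\ge M\}$. Then $\tau=|T|\ge t/w$. By the triangle inequality, it suffices to prove the bound when $u$ is uniform on a fixed coset of the annihilator of $W$. Changing the arguments of the $c_e$, we may assume that $u$ is a uniform functional on $V/W$.

Let $v_1,\dots,v_\tau$ span the points of $T$. Let $R_k$ be the set of indices on the $k$th point, and write $\ell_e\equiv a_ev_k\pmod W$ for $e\in R_k$, with $a_e\ne0$. For fixed $z$, define
$$r_k(y)=\theta\operatorname{Re}\sum_{e\in R_k}c_e\chi_e(z)\,\omega^{a_ey}.$$
This function has mean zero, and
$$|r_k|\le4KwM\theta\le w^5/\sqrt t\le2^{-8K}.$$
Terms with $\ell_e\in W$ do not depend on $u$. The remaining terms outside the $R_k$ give one factor $\Phi_j$ for each of the $8K$ classes. By Claim 2.4, the inner expectation has absolute value at most $\exp(-\frac14\sum_kE[r_k^2])$.

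For each $k$, choose an index $e'\in R_k\cap B$ and put $a=a_{e'}$. The coefficient of $\omega^{ay}$ in $r_k(y)$ is $\theta Q_k(z)/2$, where
$$Q_k=\sum_{e\in R_k,\ a_e=a}c_e\chi_e+\sum_{e\in R_k,\ a_e=-a}\overline{c_e}\,\chi_{-e}.$$
At most $4K$ characters occur here. They are distinct because $R\cap(-R)=\emptyset$, and one coefficient has absolute value at least $M$. Claim 2.2 gives $\Pr[\,|Q_k(z)|\le M/w\,]=O(w^{-1/(4K)})$.

By Markov's inequality, outside a set of $z$ of probability $O(w^{-1/(4K)})$, at least half of the numbers $|Q_k(z)|$ exceed $M/w$. For those $z$,
$$\sum_kE[r_k^2]\ge\frac{\tau}{2}\Big(\frac{\theta M}{2w}\Big)^2\ge\frac w8,$$
and the inner expectation is at most $\exp(-w/32)$ in absolute value. $\square$

We can now count the polynomials for which $\rho$ is large. Their exponent vectors may span only a small space, and for $n=1$ they always do. We therefore apply Lemma 2.6 in an auxiliary space, which records only relations that are cheap to write down.

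**Theorem 2.7** *There is an absolute constant $C_1$ with the following property. Assume (3), and let $b$ be a positive integer with $H<w^b$. The number of $f\in\mathcal P(t,H)$ with $\rho(f)>C_1w^{-1/(4K)}$ is at most*
$$N^{2bt/K}\;t^{\,C_1btw^{10}}.$$

**Proof:** Append a coordinate equal to $1$ to every exponent vector, and a uniform coordinate to $z$. This changes neither the distribution of $|f|$ nor the number $N$ of possible exponent vectors, and it ensures that $S\cap(-S)=\emptyset$.

Put $h=2w^{10}$, so that $h<p$. Call an integer vector $a=(a_e)$ *short* if $\sum|a_e|\le h$. On at most $t$ coordinates there are at most $(2t+1)^h$ short vectors. Call a set $I$ of exponent vectors *dissociated* if $\sum_{e\in I}a_ee\not\equiv0\pmod p$ for every nonzero short $a$. For such a set and any complex numbers $c'_e$, expansion of the $h$th power gives
$$E\Big|\sum_{e\in I}c'_e\chi_e\Big|^h\le(h/2)!\,\Big(\sum_{e\in I}|c'_e|^2\Big)^{h/2}. \tag{4}$$
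Indeed, two products of $h/2$ of these characters coincide only if their factors agree up to order.

Fix $f$ with $\rho(f)>C_1w^{-1/(4K)}$ and number its terms. We form a record from which $f$ can be recovered. It begins with the list of coefficients, for which there are at most $(2w^b)^t$ possibilities. The exponent vectors are then revealed in $b+1$ stages. In the record, terms are always referred to by their numbers.

*The initial stage.* Remove dissociated sets of size at least $t/K$ from $S$ for as long as possible. At most $K$ sets are removed. Let $S_0$ be what remains, and let $I$ be a maximal dissociated subset of $S_0$. Then $|I|<t/K$.

Each $e\in S_0\setminus I$ satisfies a short relation with $I$ in which its own coefficient is nonzero. Since $h<p$, this relation determines $e$ from $I$. Record which terms belong to $S_0$ and to $I$, the exponent vectors in $I$, and one such relation for each other member of $S_0$. This reveals $S_0$.

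*The stage $M$, for $M=w^{b-1},\dots,w,1$ in this order.* Put
$$R=\{e\in S\setminus S_0:|c_e|<wM\},\qquad B=\{e\in R:|c_e|\ge M\}.$$
The function $g=\sum_{e\in S\setminus R}c_e\chi_e$ is known from the earlier stages, and our task is to reveal $B$. Record an admissible $\theta$ given by Claim 2.5 for $f$ and $M$. This determines
$$\psi=\exp(i\theta\operatorname{Re}g)\qquad\text{and}\qquad\Delta=\{v:|E[\psi\chi_v]|\ge t^{-h-1}\}.$$
By Parseval's identity, $|\Delta|\le t^{2h+2}$.

Let $\Lambda\subset Z_p^R$ be spanned by the short vectors $a$ with $\sum_{e\in R}a_ee\in\Delta$. Let $V=Z_p^R/\Lambda$, and let $\ell_e\in V$ be the image of the unit vector with index $e$. We claim that
$$\dim\operatorname{span}\{\ell_e:e\in B\}<t/K. \tag{5}$$

To prove this, for each linear functional $u$ on $V$ put
$$F_u(z)=\sum_{e\in R}c_e\chi_e(z)\,\omega^{u(\ell_e)},$$
so that $f=g+F_0$. We compare $F_0$ with $F_u$ for a uniform $u$.

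The set $R$ is a disjoint union of at most $K$ dissociated sets. By (4), the triangle inequality and the Cauchy–Schwarz inequality, every $u$ satisfies
$$\theta\,\big(E_z|F_u|^h\big)^{1/h}\le\theta\sqrt{h/2}\,\sqrt{Kt}\;wM\le w^9\sqrt K\le h/10.$$
Hence replacing $\exp(i\theta\operatorname{Re}F_u)$ by $\sum_{j<h}(i\theta\operatorname{Re}F_u)^j/j!$ causes an error whose mean absolute value is at most $(h/10)^h/h!\le2^{-h}$.

Expand this Taylor polynomial in the quantities $\chi_e(z)\omega^{u(\ell_e)}$ and their inverses. It takes the form
$$\sum_{a\text{ short}}\beta_a\;\chi_{\sum a_ee}(z)\;\omega^{u(\sum a_e\ell_e)},$$
where the $\beta_a$ depend on neither $z$ nor $u$. Since $\theta\sum_{e\in R}|c_e|\le w^4\sqrt t\le t$, we have $\sum|\beta_a|\le t^h$.

Multiply by $\psi(z)$ and average over $z$. If $\sum a_ee\in\Delta$, then $\sum a_e\ell_e=0$, and the term with index $a$ does not depend on $u$. Every other term has absolute value at most $|\beta_a|t^{-h-1}$. Consequently
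$$\Big|E_z\big[\exp(i\theta\operatorname{Re}f)\big]-E_{z,u}\big[\psi\exp(i\theta\operatorname{Re}F_u)\big]\Big|\le\frac2t+2^{1-h}.$$

If (5) failed, Lemma 2.6 would bound the second expectation by $O(w^{-1/(4K)})$. By the choice of $\theta$, this would give $\rho(f)=O(w^{-1/(4K)})$, a contradiction when $C_1$ is large. This proves (5).

Now record a basis of $\Lambda$ chosen from its short generators, together with the element $\sum a_ee\in\Delta$ for each basis vector $a$. Also record a subset $B'\subset B$ whose vectors $\ell_e$ form a basis of the space in (5), and the exponent vectors in $B'$. The linear map $a\mapsto\sum a_ee$ is then known on $\Lambda$ and on the unit vectors indexed by $B'$. The span of these contains every unit vector indexed by $B$, so all of $B$ is revealed.

After the stage $M=1$, all of $f$ is known. Each of the $b+1\le2b$ stages records fewer than $t/K$ exponent vectors in full. For the rest of the data of a stage there are $t^{O(ht)}$ possibilities, given the earlier stages. The stated bound follows. $\square$

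**Proof of Theorem 1.1:** Choose $m$ independent uniform points. Say that a nonzero $f$ is *missed* if $|f|\le t^{-1/C}$ at all of them. Since $H\le t^C$, Claim 2.1 shows that any given $f$ is missed with probability at most $(1-\kappa)^m$, where $\kappa=1/(6C^2)$.

If $q$ is bounded by an absolute constant, then $|\mathcal P(t,H)|\le((2H+1)N)^t=N^{O_C(t)}$, and a union bound finishes the proof. So assume that $q$ is large, and put
$$w=\lfloor q^{1/12}\rfloor,\qquad b=\lceil13C\rceil,\qquad K_0=\lfloor c\log w\rfloor\ge1.$$
Here $c\le1/8$ is a positive absolute constant with $2^{1/(8c)}\ge C_1$. Then $H<w^b$. For $1\le K\le K_0$, condition (3) holds and $C_1w^{-1/(4K)}\le w^{-1/(8K)}$.

Let $\mathcal P_0$ consist of all nonzero $f\in\mathcal P(t,H)$, and for $1\le K\le K_0$ let
$$\mathcal P_K=\{f\in\mathcal P_0:\rho(f)>w^{-1/(8K)}\}.$$
Since $w^{12}\log t\le\log N$, Theorem 2.7 gives
$$|\mathcal P_K|\le N^{2bt/K+C_1bt/w^2}\le N^{3bt/K}.$$
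Also $|\mathcal P_0|\le N^{3bt}$. Thus $|\mathcal P_{K-1}|\le N^{6bt/K}$ for $1\le K\le K_0$.

A member of $\mathcal P_{K-1}\setminus\mathcal P_K$ is missed with probability at most $w^{-m/(8K)}$. The probability that some $f$ is missed is therefore at most
$$\sum_{K=1}^{K_0}\big(N^{6bt}w^{-m/8}\big)^{1/K}+N^{3bt/K_0}(1-\kappa)^m.$$
For $m\ge56bt\log N/\log w$, the sum is at most $K_0N^{-bt/K_0}\le1/t\le1/20$. The last term is at most $1/20$ for some $m=O_C(t\log N/K_0)$. Both $\log w$ and $K_0$ are $\Omega(\log q)$, and the theorem follows. $\square$

## 3 Applications

### 3.1 Interpolation of multivariate polynomials

The matching lower bound is the usual pigeonhole argument.

**Lemma 3.1** *Let $2\le t\le N$ and $0<\delta\le1$. A deterministic procedure that decides whether $P\in\mathcal P(t,1)$ is zero, using at most $m$ adaptive $\delta$-queries, must satisfy*
$$(3t/\delta)^{2m}\ge\binom N{\lfloor t/2\rfloor}.$$

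**Proof:** Answer $0$ to every query. This fixes at most $m$ query points, and the procedure must declare that $P=0$.

Consider all sums of $\lfloor t/2\rfloor$ distinct monomials. Their values at any query point lie in a square of side $t$, which can be split into at most $(3t/\delta)^2$ cells of diameter at most $\delta$. If the stated inequality fails, two different sums have their values in the same cell at every query point. Their difference is a nonzero member of $\mathcal P(t,1)$ that is consistent with all the answers. $\square$

**Proof of Theorem 1.2:** Since $N\ge t^2$ and $\log(3t/\delta)=O_C(\log t)$, Lemma 3.1 gives the lower bound for zero testing, and hence for interpolation.

For the upper bound, apply Theorem 1.1 to $\mathcal P(2t,2H)$. Here $q=\min\{2t,\log N/\log2t\}\ge2$, and $\log N\ge t^{1/C}$ implies that $\log q=\Omega_C(\log t)$. So there is a constant $C'\ge2C$, depending only on $C$, with $2H\le q^{C'}$. We obtain a test set $A$ of size $O_C(t\log N/\log t)$ whose threshold is
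$$(2t)^{-1/C'}\ge t^{-1/C}\ge2\delta.$$

Query $P$ at $\omega^z$ for all $z\in A$. Two members of $\mathcal P(t,H)$ that are consistent with the answers differ by at most $2\delta$ at these points, so they are equal. In particular, $P=0$ if and only if every answer has absolute value at most $\delta$. $\square$

Some lower bound on $p$ is necessary. Take $p=2$, $d=1$ and $t=2^s$ with $1\le s\le n$. The indicator function of an affine subspace of codimension $s$, multiplied by $t$, is given by a member of $\mathcal P(t,1)$. So a test set must meet every such subspace.

Split $Z_2^n$ into $t/2$ parallel affine subspaces of dimension $n-s+1$. Within each of them the test set cannot lie in a hyperplane, since it would then miss the complementary one. Hence it has at least $t(n-s+2)/2$ points, which is $\Omega(t\log N)$ when $N\ge t^2$.

### 3.2 Univariate polynomials

Take $n=1$ and $d=p-1$, with $2\le t\le(\log p)^C$ and $p\ge4t^2$. The argument above gives a set of $O_C(t\log p/\log t)$ rows of the Fourier matrix $(\omega^{jk})$ with the following property. Any two distinct $t$-sparse integer vectors with entries bounded by $t^C$ have transforms that differ by more than $t^{-1/C}$ in one of these rows. By Lemma 3.1, this number of rows is optimal up to a constant factor. It is smaller by a factor of order $\log t$ than the number of rows needed for the restricted isometry property.

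### 3.3 Small ball probabilities

Lemma 2.6 also gives a Littlewood–Offord inequality in which the degree plays no part. Related results are those of Meka, Nguyen and Vu [MNV16] for polynomials of low degree, and of Linial and Samorodnitsky [LS02] for the weights in a binary linear code of rate above $1/2$.

**Theorem 3.2** *Let $p>t$, and let $f=\sum c_e\chi_e$ have $t$ terms, with complex coefficients satisfying $1\le|c_e|\le t^{1/13}$. If the exponent vectors span a space of dimension $D$ over $Z_p$, then*
$$\rho(f)=O\big(t^{-D/(104t)}\big).$$

**Proof:** We may assume that $D\ge1$ and that $t$ is large. Put $w=\lfloor t^{1/12}\rfloor\ge t^{1/13}$ and $K=\lceil t/D\rceil\le2t/D$. It suffices to show that $\rho(f)=O(w^{-1/(4K)})$. This is trivial if $2^{8K}>w$, so assume (3).

Append a coordinate $1$ to every exponent vector, which does not lower the dimension. Apply Lemma 2.6 with $M=1$, $V=Z_p^{n+1}$ and $\ell_e=e$. The sum in that lemma is then $f(z+u)$, so $|E[\exp(i\theta\operatorname{Re}f)]|=O(w^{-1/(4K)})$ for every admissible $\theta$. Claim 2.5 completes the proof. $\square$

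The exponent has the right order. For $2\le k\le(\log t)/13$ and $t=kr$, the polynomial
$$(1-y)^{k-1}(x_1+\dots+x_r)$$
satisfies the hypotheses with $D=r+1$. It has absolute value at most $1$ whenever $|1-y|\le t^{-1/(k-1)}$. Hence $\rho=\Omega(t^{-1/(k-1)})=\Omega(t^{-2D/t})$.

## 4 Conclusion and open questions

For $t$ at most polynomial in $\log N$, coefficients polynomial in $t$ and inverse polynomial error, the query complexity of deterministic zero testing and of interpolation is $\Theta(t\log N/\log t)$. Three questions remain.

1. Does the same bound hold for all $N\ge t^2$? For bounded coefficients and $N=t^{O(1)}$, Theorem 1.1 gives $O(t\log t)$, while Lemma 3.1 gives $\Omega(t)$.
2. Does it hold for constant error? The proof uses a small threshold only for the class $\mathcal P_{K_0}$. With threshold $1/2$ it gives $O_C(t\log N)$ points, for $t$ and $H$ as in Theorem 1.2.
3. Can test sets of this size be constructed explicitly, and can $P$ be reconstructed from its values on them in polynomial time?

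## References

[AM95] N. Alon and Y. Mansour. $\varepsilon$-discrepancy sets and their application for interpolation of sparse polynomials. *Information Processing Letters*, 54:337–342, 1995.

[BM10] N. H. Bshouty and H. Mazzawi. Optimal query complexity for reconstructing hypergraphs. In *STACS*, 2010.

[Bou90] J. Bourgain. On arithmetic progressions in sums of sets of integers. In *A Tribute to Paul Erdős*, Cambridge University Press, 1990.

[BT88] M. Ben-Or and P. Tiwari. A deterministic algorithm for sparse multivariate polynomial interpolation. In *STOC*, pages 301–309, 1988.

[CI17] M. Cheraghchi and P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform. *ACM Transactions on Algorithms*, 13, 2017. arXiv:1504.07648.

[CK00] Z.-Z. Chen and M.-Y. Kao. Reducing randomness via irrational numbers. *SIAM Journal on Computing*, 29, 2000.

[CK10] S.-S. Choi and J. H. Kim. Optimal query complexity bounds for finding graphs. *Artificial Intelligence*, 174, 2010.

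[Edm65] J. Edmonds. Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards*, 69B:67–72, 1965.

[ER63] P. Erdős and A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 8, 1963.

[FJLS21] A. Ferber, V. Jain, K. Luh, and W. Samotij. On the counting problem in inverse Littlewood–Offord theory. *J. London Math. Soc.*, 103, 2021.

[FPRU10] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *Journal of Complexity*, 26, 2010.

[FY13] O. Friedland and Y. Yomdin. An observation on the Turán–Nazarov inequality. *Studia Mathematica*, 218, 2013.

[Gow01] W. T. Gowers. A new proof of Szemerédi's theorem. *Geometric and Functional Analysis*, 11:465–588, 2001.

[GT10] B. Green and T. Tao. Linear equations in primes. *Annals of Mathematics*, 171:1753–1850, 2010.

[HR16] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *SODA*, 2016. arXiv:1507.01768.

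[LN20] Y. Li and V. Nakos. Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee. In *ICALP*, 2020. arXiv:1903.00995.

[LS02] N. Linial and A. Samorodnitsky. Linear codes and character sums. *Combinatorica*, 22, 2002.

[MNV16] R. Meka, O. Nguyen, and V. Vu. Anti-concentration for polynomials of independent random variables. *Theory of Computing*, 12, 2016.

[Naz93] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5(4):3–66, 1993.

[TV09] T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics*, 169:595–632, 2009.
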